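\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Fourth-Root Variance Law for PMW-Type DP Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Multiplicative Weights (PMW) needs fewer updates when the queries have small variance, and the recent PMW-Bernstein mechanism needs only $O(1/\alpha)$ updates for accuracy $\alpha$ under a Bernstein-type condition. This paper determines how much accuracy such refinements can gain. Call a mechanism answer-based if it sees the database only through the exact answers to the queries. This covers PMW with any step size, screening threshold or privacy accounting. For $k$ counting queries of variance at most $v$ on a universe $\calX$, we show that the optimal number of records for this class is
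$$
n=\Theta\!\left(\frac{\sqrt{v\log|\calX|\log(1/\delta)}\,\log k}{\eps\alpha^2}\right),
$$
provided that $\alpha/v$, $\delta/\eps^2$ and $\log(1/\delta)/\log|\calX|$ are below small constants and that $k$ and $|\calX|$ are at least polynomial in $n$. The error thus scales as $v^{1/4}$, although unrestricted mechanisms are known to achieve $v^{1/2}$. For weighted databases and constant $\eps$, the barrier persists up to a factor $n^{o(1)}$ even if the mechanism may read any $n^{o(\log n)}$ linear statistics that are fixed publicly in advance. In the same model, reaching the $v^{1/2}$ rate with polynomially many publicly chosen statistics per round takes $\Omega(\log\log n)$ rounds of private measurement.
\end{abstract}

\section{Introduction}

Many of the questions put to a patient registry or a census concern small groups, such as the carriers of a rare variant or the residents of one district. These queries have small variance, and an error that is acceptable for a common attribute can make their answers useless. The standard tool for answering many queries under differential privacy (DP) is Private Multiplicative Weights (PMW)~\cite{hr}. Its error guarantee on $n$ records is about $n^{-1/2}$, whatever the variance.

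Benstaali, Louafi and Bessah~\cite{blb} recently adapted the PMW step to the variance of the query under the current hypothesis. If that variance is at most $B$ times the error on every updated round, their PMW-Bernstein mechanism makes $O((B+1)/\alpha)$ updates in place of $O(1/\alpha^2)$. They observe that this reduces the noise only when $B$ is publicly known. Even for a known constant $B$, their calibration requires about $\alpha^{-2}$ records, while a single query requires only $\alpha^{-1}$.

It is natural to try to close this gap with better steps, screening and accounting, or by also measuring variances and other auxiliary statistics. We show that these methods reach $\alpha^{-3/2}$ and stop there. The obstacle is how the database is read. A mechanism that sees only fixed sums cannot tell many ordinary records from a few records that each affect many queries, so it must add enough noise to protect the latter even when they are absent.

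Our results are listed below, with $\eps$ constant and logarithmic factors omitted.
\begin{enumerate}
\item A recalibrated PMW mechanism answers each adaptive query with error $v^{1/4}n^{-1/2}+n^{-2/3}$, where $v$ is the variance of that query on the data. It needs no Bernstein condition and no knowledge of $v$ (Theorem~\ref{thm:upper}).
\item No mechanism that reads only the query answers improves on this by more than a constant factor, including the logarithmic terms, in the parameter range given in the abstract (Theorem~\ref{thm:answers}).
\item For weighted databases, small $\delta$ and $v\ge n^{-2/3}$, any $n^{o(\log n)}$ linear statistics fixed publicly in advance still leave error $v^{1/4}n^{-1/2-o(1)}$ (Theorem~\ref{thm:one}).
\item For weighted databases and $\delta\le 1/n$, error $\sqrt{v/n}$ requires $\Omega(\log\log n)$ rounds if each round is private and reads polynomially many statistics chosen from earlier outputs (Theorem~\ref{thm:rounds}).
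\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the model. Sections~\ref{sec:framework}--\ref{sec:potential} give the mechanism and its analysis. Sections~\ref{sec:answers} and~\ref{sec:stats} prove the lower bounds. Section~\ref{sec:tradeoff} compares them with fully adaptive measurement, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} cover their scope and consequences.

\section{Related Work}
\label{sec:related}

\subsection{Multiplicative weights and worst-case error}

PMW~\cite{hr}, the median mechanism~\cite{rr} and MWEM~\cite{hlm} use the database only through the answers to the workload. Ghosh, Roughgarden and Sundararajan~\cite{grs} call such mechanisms oblivious. For worst-case additive error the restriction costs nothing, since PMW matches the fingerprinting bounds of Bun, Ullman and Vadhan~\cite{buv} and of Lyu and Talwar~\cite{lt}. It also costs nothing, for any workload, when the database size is unbounded~\cite{bdkt}. Fitzsimons~\cite{fitz} and Zou~\cite{zou} recently obtained the additive rate $n^{-1/2}$ under pure DP.

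\subsection{Relative error and per-record accounting}

The PREM mechanism of Ghazi et al.~\cite[Theorem~3.1]{prem} answers counting queries known in advance with relative error $\zeta$ and additive error $1/(\zeta\eps n)$, up to logarithmic factors. It therefore has error about $\sqrt{v/(\eps n)}$ when all answers are at most $v$. PREM repeatedly restricts the queries to parts of the universe selected from its earlier outputs, and it relies on per-record charging~\cite{kms,cl}. Our lower bounds show that this kind of adaptivity cannot be removed.

\subsection{Origins of the techniques}

The Bernstein step and its one-step inequality come from~\cite{blb}. Lemma~\ref{lem:tests} is a form of target charging~\cite{cl}, which Nikolov and Tang~\cite{nt} also extend to varying privacy parameters. Theorem~\ref{thm:answers} uses the tracing argument and the composition over cells of~\cite{buv,lt}, and it obtains the dependence on $\delta$ from group privacy, as in~\cite{su}. Lemma~\ref{lem:gauss} is a second-moment form of the same tracing argument. The signed mixture of low-rank matrices in Lemma~\ref{lem:compress} is modeled on the dual object of Sherstov and Storozhenko~\cite{ss} for matrix rank. Theorem~\ref{thm:rounds} follows the outline of round elimination~\cite{mnsw}.

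\subsection{Synthesis of Existing Approaches}

The lower bounds of~\cite{buv,lt,prem} apply to all mechanisms, so they cannot exceed the error of PREM. We know of no earlier bound that separates PMW-type mechanisms from that rate. Table~\ref{tab:compare} shows the position of the new results.

\begin{table}[ht]
\caption{Counting queries with answers at most $v$, for constant $\eps$ and $v\gtrsim n^{-2/3}$. Logarithmic factors are omitted.}
\label{tab:compare}
\centering
\begin{tabular}{l l l l}
\toprule
\textbf{Result} & \textbf{Access to the data} & \textbf{Bound} & \textbf{Error}\\
\midrule
PMW~\cite{hr} & answers & upper & $n^{-1/2}$\\
PMW-Bernstein~\cite{blb}, under its condition with public $B=v/\alpha$ & answers & upper & $(v/n)^{1/3}$\\
Theorem~\ref{thm:upper} & answers & upper & $v^{1/4}n^{-1/2}$\\
Theorem~\ref{thm:answers} & answers & lower & $v^{1/4}n^{-1/2}$\\
Theorem~\ref{thm:one} (weighted data) & $n^{o(\log n)}$ fixed statistics & lower & $v^{1/4}n^{-1/2-o(1)}$\\
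PREM~\cite{prem} & adaptive statistics & upper & $v^{1/2}n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\label{sec:prelim}

A database $D\in\calX^n$ has an empirical distribution $p$ in the simplex $\Delta(\calX)$. A query is a function $q:\calX\to[0,1]$, and its answer is $\ip qp=\sum_xq(x)p(x)$. A counting query takes values in $\{0,1\}$. Throughout, $0<\eps\le1$, $0<\delta\le1/e$ and $\lambda=\log(1/\delta)$. Logarithms are natural unless a base is shown.

\begin{definition}[Differential privacy]
Two laws are $(\eps,\delta)$-close if, on every event, each is at most $e^\eps$ times the other plus $\delta$. A mechanism is $(\eps,\delta)$-DP if its output laws on adjacent databases are $(\eps,\delta)$-close. Databases are adjacent if they differ in one record.
\end{definition}

\begin{definition}[Weighted database]
A weighted database of size $n$ is an arbitrary $p\in\Delta(\calX)$. Two weighted databases are adjacent if $\|p-p'\|_1\le2/n$.
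\end{definition}

Real-valued histograms are a standard model~\cite{ht}. In both models every query has sensitivity at most $1/n$. We use two standard facts~\cite{dr}. The ends of a chain of $g$ steps, each $(\eps,\delta)$-close, are $(g\eps,ge^{g\eps}\delta)$-close (group privacy). If two processes have $R$ steps that are $(\eps',\delta')$-close given every history, their transcripts are $(R\eps',R\delta')$-close (composition).

\section{Problem Statement}
\label{sec:problem}

The upper bound concerns an analyst who chooses $k$ queries adaptively. The lower bounds hold for an easier task, in which the queries and a bound on their variance are known in advance.

\begin{definition}[Accuracy]
A mechanism is $(\alpha,v)$-accurate for a counting workload if, on every database whose answers are all at most $v$, it has error at most $\alpha$ on all queries with probability at least $2/3$.
\end{definition}

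On these databases every query has variance at most $v$. Privacy is always required on all databases.

\begin{definition}[Answer-based mechanism]
A mechanism is answer-based for a workload if it has the same output law on any two databases with the same answers.
\end{definition}

On a fixed workload, PMW and PMW-Bernstein are answer-based under every choice of prior, step size, threshold, noise and cutoff. The next class also allows auxiliary measurements.

\begin{definition}[$(R,S)$-mechanism]
An $(R,S)$-mechanism on weighted databases draws public coins and then runs $R$ rounds. In each round, the coins and the earlier outputs determine a subspace $V\subseteq\mathbb R^\calX$ and an $(\eps,\delta)$-DP mechanism. The subspace contains the constants and has dimension at most $S$. The mechanism is run with fresh randomness, and its output law depends on $p$ only through the statistics $\ip fp$, $f\in V$. The final answers are computed from the transcript, which includes the coins.
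\end{definition}

Each round may use the whole privacy budget and unlimited computation. A complete run of PMW on a fixed workload is a single round with $S=k+1$.

\section{Variance-Calibrated PMW Framework}
\label{sec:framework}

As in~\cite{blb}, let $r$ be a public prior with full support and let $H_0$ be a public bound on $\KL(p\Vert r)$. For the uniform prior, $H_0=\log|\calX|$ is always valid. Given a failure probability $\beta$, set
$$
L=\log\frac{4kn^2}{\beta},\qquad \gamma=\frac{8L\sqrt{H_0\lambda}}{\eps n}.
$$
We assume
\begin{equation}
\gamma\le1\qquad\text{and}\qquad\lambda\gamma^{2/3}\le H_0.
\label{eq:range}
\end{equation}
The second condition follows from the first when $\lambda\le H_0$.

\subsection{Screening at a variance-dependent scale}

For a hypothesis $h$ and a function $f:\calX\to[0,1]$, define
$$
w=\max\{\Var_h(f),\gamma^{2/3}\},\qquad \tau=w^{1/4}\gamma^{1/2},\qquad c=\frac{\tau^2}{w}=\frac{\gamma^2}{\tau^2}.
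$$
Then $\tau\le w$ and $\gamma\le c\le\gamma^{2/3}$. A \emph{test with score $s$} fires with probability $1/(1+e^{-s})$. To test $f$, we use the score
$$
s=L\left(\frac{\ip f{h-p}}{\tau}-2\right).
$$

\subsection{Update and cutoff}

A firing triggers a Bernstein step and is charged $c$. Its progress is of order $\tau^2/w$, and its squared privacy cost is proportional to $1/\tau^2$. The choice of $\tau$ makes these two quantities proportional at every variance. One cutoff on the total charge therefore serves all queries, and no bound $B$ is needed.

\begin{algorithm}[ht]
\caption{Variance-calibrated PMW}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $h\leftarrow r$ and the total charge to $0$.
\FOR{$t=1,\ldots,k$}
\REPEAT
\STATE Set $\mu\leftarrow\ip{q_t}h$.
\STATE Test $q_t$, $1-q_t$ and $(q_t-\mu)^2$ in turn, stopping at the first firing.
\IF{a function $f$ fired, with parameters $w,\tau,c$}
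\STATE Set $\eta\leftarrow\log(1+\tau/w)$, multiply $h$ by $e^{-\eta f}$, and normalize.
\STATE Add $c$ to the total charge, and halt if the total exceeds $3H_0$.
\ENDIF
\UNTIL{none of the three tests fires}
\STATE Release $\widehat a_t\leftarrow\mu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a counting query, $(q_t-\mu)^2$ is an affine function of $q_t$. Algorithm~\ref{alg:main} is therefore answer-based on counting workloads.

\section{Privacy Analysis}
\label{sec:privacy}

We first show that only the tests that fire need to be charged.

\begin{lemma}[Cost of tests]
\label{lem:tests}
Suppose a mechanism accesses the data only through a bounded number of adaptively chosen tests. For adjacent $p,p'$, let $\Delta_i$ be the difference between the scores of test $i$ on $p$ and $p'$. If, for every adjacent pair and every sequence of outcomes,
$$
\max_i|\Delta_i|\le\frac{\eps}{8\lambda}\qquad\text{and}\qquad\sum_{i\text{ fires}}\Delta_i^2\le\frac{\eps^2}{12\lambda},
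$$
then the mechanism is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Let $\theta=2\lambda/\eps\ge1$. Fix the earlier outcomes, and let $o\in\{0,1\}$ be the next one, with mean $\pi$ under $p$. Put $x=\theta\Delta$, so that $|x|\le1/4$. The privacy loss of the test is
$$
\ell=o\Delta+\log\bigl(1+\pi(e^{-\Delta}-1)\bigr)\le o\Delta+\pi(\Delta^2-\Delta).
$$
The bound $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives $e^{x-3x^2}\le1+x-x^2$. Hence
$$
\E\,e^{\theta\ell-3x^2o}\le\exp\bigl(\pi(x^2-x+e^{x-3x^2}-1)\bigr)\le1.
$$
The terms $3x^2o$ sum to at most $\lambda$. Iterating over the tests gives $\E\exp(\theta\sum_i\ell_i)\le e^\lambda$. By Markov's inequality, the total loss exceeds $\eps$ with probability at most $e^{\lambda-\theta\eps}=\delta$.
\end{proof}

\begin{proposition}[Overall privacy]
\label{prop:privacy}
Under \eqref{eq:range}, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP, for ordinary and for weighted databases.
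\end{proposition}

\begin{proof}
A test with charge $c$ has $\Delta^2\le L^2/(\tau n)^2=\eps^2c/(64H_0\lambda)$. Every charge is at most $\gamma^{2/3}\le H_0/\lambda$, and the charges of the firings total at most $4H_0$. Both conditions of Lemma~\ref{lem:tests} follow.
\end{proof}

\section{Potential Analysis}
\label{sec:potential}

The potential $\KL(p\Vert h)$ shows that the cutoff is not reached. The third test converts variance under the hypothesis into variance under the data.

\begin{theorem}[Fourth-root upper bound]
\label{thm:upper}
Assume \eqref{eq:range} and $\KL(p\Vert r)\le H_0$. With probability at least $1-\beta$, Algorithm~\ref{alg:main} answers all $k$ adaptive queries, and for every $t$,
$$
|\widehat a_t-\ip{q_t}p|\le4\,\Var_p(q_t)^{1/4}\gamma^{1/2}+7\gamma^{2/3}.
$$
\end{theorem}

\begin{proof}
There are at most $4H_0/\gamma\le n^2/16$ updates, and so at most $4kn^2$ tests. Call a test wrong if it fires when $\ip f{h-p}\le\tau$, or fails to fire when $\ip f{h-p}\ge3\tau$. Each test is wrong with conditional probability at most $e^{-L}$. With probability at least $1-\beta$ none is wrong, and we assume this.

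By the Bernstein moment bound, an update lowers $\KL(p\Vert h)$ by
$$
\eta\ip f{h-p}-\log\E_h e^{-\eta(f-\ip fh)}\ \ge\ \eta\tau-w(e^\eta-\eta-1)
= w\bigl((1+u)\log(1+u)-u\bigr),
$$
where $u=\tau/w\le1$. Since $\log(1+u)\ge2u/(2+u)$, this is at least $wu^2/3=c/3$. The total charge thus stays at most $3H_0$, and the algorithm does not halt early.

Consider the release of $\mu$ for a query $q$ with parameters $w,\tau$, and let $a=\ip qp$. The first two tests give $|\mu-a|\le3\tau$. The function $(q-\mu)^2$ lies in $[0,1]$ and has mean $\Var_h(q)$ under $h$. Its variance is at most its mean, so its scale is at most $\tau$. The third test then gives
$$
\Var_h(q)\le\Var_p(q)+(\mu-a)^2+3\tau\le\Var_p(q)+6\tau.
$$
Therefore $w\le2\Var_p(q)$ or $w\le12\tau$, the latter including the case $w=\gamma^{2/3}$. In the first case $\tau\le(2\Var_p(q))^{1/4}\gamma^{1/2}$. In the second, $\tau\le12^{1/3}\gamma^{2/3}$. Multiplying by three proves the claim.
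\end{proof}

For queries of variance at most $v$, with $v\ge\alpha$, error $\alpha$ is reached with $O(\sqrt{vH_0\lambda}\,L/(\eps\alpha^2))$ records.

\section{Lower Bound for Answer-Based Mechanisms}
\label{sec:answers}

The hard databases consist of about $1/v$ disjoint blocks, and each of their records belongs to one block. The universe also contains a small set of heavy records that belong to every block. These never occur in the hard databases. However, one heavy record has the same effect on the answers as one ordinary record in each block, and this forces the blocks to share a privacy budget.

\begin{theorem}[Matching lower bound]
\label{thm:answers}
Let $\delta\le\min\{\eps^2,e^{-16}\}$, $v\le1$ and $0<\alpha\le2^{-19}v$. Let $d,\ell$ be positive integers with $d\ge2^{12}\lambda$ and $\min\{d,\ell\}\ge\log(d\ell/(\alpha\eps))$. There are a counting workload with $\log|\calX|=\Theta(d)$ and $\log k=\Theta(\ell)$, and a size
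$$
n=\Theta\!\left(\frac{\sqrt{vd\lambda}\;\ell}{\eps\alpha^2}\right),
$$
such that no answer-based $(\eps,\delta)$-DP mechanism on $\calX^n$ is $(\alpha,v)$-accurate. The implied constants are absolute.
\end{theorem}

Here $\log n=O(\ell)$ and $\lambda\le\log|\calX|$. Theorem~\ref{thm:upper} with the uniform prior therefore gives $(\alpha,v)$-accuracy with $O(n)$ records.

\begin{proof}
Set
$$
m=\lceil1/v\rceil,\qquad s=\lfloor(2^{18}m\alpha)^{-2}\rfloor\ge1,\qquad K=md,\qquad G=\lfloor\lambda/(8\eps)\rfloor.
$$
Choose an even integer $N$ with $\lambda/4\le KG^2/N^2\le\lambda$. Then $G\le N/64$. Put $n=2m\ell sN$, which has the stated order.

\emph{Step 1: the workload.} Halfspaces in $\mathbb R^K$ have VC dimension $K+1$. By uniform convergence~\cite{vc}, there is a multiset $\mathcal C\subseteq\{\pm1\}^K$ of size $Ke^{O(\lambda)}$ in which the frequency of every halfspace is within $e^{-32\lambda}$ of its measure in the cube. Let $\Xi\subseteq\{\pm1\}^s$ be a four-wise independent multiset of size at most $(2s)^4$, obtained from cubic polynomials over a binary field.

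A \emph{cell} is a pair $c=(g,t)\in[\ell]\times[s]$. A record has $m$ slots, one for each block. Each slot is empty or holds a cell together with $d$ bits. The universe consists of the blank record, all records with exactly one nonempty slot, and the heavy records $z_{c,x}$ for every cell $c$ and every $x\in\mathcal C\cup-\mathcal C$. Slot $j$ of $z_{c,x}$ holds the cell $c$ and the bits $(\one\{x_{ji}=1\})_{i\le d}$.

There is one query for each $(j,i,\xi,\sigma)\in[m]\times[d]\times\Xi\times\{\pm1\}^\ell$. It counts the records whose slot $j$ has bit $i$ set and holds a cell $(g,t)$ with $\sigma_g\xi_t=1$. The sizes of the universe and the workload are as stated.

Let $u_c(j,i)$ count the records whose slot $j$ holds cell $c$ and has bit $i$ set. The array $u$ determines all answers. Each array with entries in $\{0,\ldots,N\}$ is realized by a database $D_u$ with $N$ one-slot records for each block and cell, together with $n/2$ blanks. All answers on $D_u$ are at most $1/(2m)\le v$.

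\emph{Step 2: accuracy recovers most cells.} Suppose $\calM$ contradicts the theorem. From its output, select an array $\widehat u$ with entries in $\{0,\ldots,N\}$ whose answers are within $\alpha$ of that output, or the zero array if there is none. Suppose the output is accurate, and let $e=\widehat u-u$. Subtracting the queries for $\sigma$ and $-\sigma$ and maximizing over $\sigma$ gives
$$
\sum_g\Bigl|\sum_t\xi_te_{(g,t)}(j,i)\Bigr|\le4\alpha n\qquad\text{for all }j,i,\xi.
$$
Four-wise independence and H\"older's inequality give $\E_\xi|\ip\xi y|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3s}$. Hence $\sum_c|e_c(j,i)|\le7\alpha n\sqrt s$. The entries of $e$ have magnitude at most $N$, so
$$
\frac1{\ell s}\sum_c\|e_c\|_2^2\le14\alpha m\sqrt s\,N^2K\le2^{-14}N^2K.
$$
At least three quarters of the cells therefore satisfy $\|e_c\|_2\le N\sqrt K/64$.

\emph{Step 3: a prior that tolerates shifts.} Let $\varphi$ be the unit vector in $\ell_2(\mathbb Z)$ proportional to $\max\{0,\min\{t,N-t\}\}$. The squares of its consecutive differences sum to at most $12/N^2$. Thus
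$$
\sum_t\varphi(t)\varphi(t+G)\ge1-6G^2/N^2\ge e^{-12G^2/N^2}.
$$
Let $\pi=(\varphi^2)^{\otimes K}$. For every sign vector $x$, Cauchy--Schwarz gives
$$
\sum_y\min\{\pi(y),\pi(y+Gx)\}\ge\frac12\Bigl(\sum_y\sqrt{\pi(y)\pi(y+Gx)}\Bigr)^2\ge\frac12e^{-24\lambda}.
$$
Draw $(y,x)\in\mathbb Z^K\times\mathcal C$ with probability proportional to this minimum, and set $y'=y+Gx$. Both $y$ and $y'$ lie in $\{0,\ldots,N\}^K$. The laws of $(y,x)$ and of $(y',x)$ are each at most $2e^{24\lambda}$ times the product of $\pi$ and the uniform law on $\mathcal C$.

Define $\calM'$ on $\{0,\ldots,N\}^K$ as follows. It places its input in a uniformly random cell $c$, fills the other cells independently from the marginal law of $y$, runs $\calM$ on $D_u$, and returns $\widehat u_c$. On the random input $y$, the full array is independent of $c$. Step 2 then gives
\begin{equation}
\Pr\bigl[\|\calM'(y)-y\|_2\le N\sqrt K/64\bigr]\ge\tfrac23\cdot\tfrac34=\tfrac12.
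\label{eq:cell}
\end{equation}

\emph{Step 4: the shift is hidden.} Fix $y,x,c$ and the other cells. In the database for $y$, replace $G$ blanks by $z_{c,x}$. In the database for $y'$, replace $G$ blanks by $z_{c,-x}$. The two resulting databases have the same count array, so $\calM$ has the same law on both. Group privacy over $2G$ steps shows that $\calM'(y)$ and $\calM'(y')$ are $(\lambda/4,\,0.1)$-close. Here we used $1/\eps\le e^{\lambda/2}$ to obtain $2Ge^{2G\eps}\delta\le(\lambda/4)e^{-\lambda/4}<0.1$.

\emph{Step 5: tracing.} Say that a vector $e$ \emph{traces} $x$ if $\|e\|_2\le N\sqrt K/32$ and $|\ip ex|\ge GK/2$. By Hoeffding's inequality and the choice of $\mathcal C$, a fixed vector traces at most a fraction
$$
2e^{-128KG^2/N^2}+2e^{-32\lambda}\le4e^{-32\lambda}
$$
of $\mathcal C$. By Step 3, each of $\calM'(y)-y$ and $\calM'(y')-y'$ traces $x$ with probability at most $8e^{-8\lambda}$.

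On the event in \eqref{eq:cell}, both $\calM'(y)-y$ and $\calM'(y)-y'$ have norm at most $N\sqrt K/32$. Their inner products with $x$ differ by $GK$, so one of them traces $x$. Applying Step 4 to the second possibility gives
$$
\tfrac12\le8e^{-8\lambda}+8e^{\lambda/4-8\lambda}+0.1,
$$
which is false.
\end{proof}

\section{Lower Bounds with Additional Statistics}
\label{sec:stats}

In the preceding workload, a curator could recognize the heavy records in advance and measure them separately. We now construct a symmetric workload in which the data determine which records are heavy. No small family of statistics can anticipate them.

In this section a signed measure is identified with its density under the uniform law. Accordingly, $\ip fg=\E[fg]$ for functions on the universe, and their norms are taken under the uniform law. This changes neither the answers nor adjacency. Vectors of Gaussian variables keep the Euclidean norm. If a signed density of mean one is negative somewhere, we run the mechanism on the uniform density instead.

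\subsection{What Fixed Statistics Can Reveal}

For a subspace $V$, define the seminorm
$$
\|\nu\|_V=\min\bigl\{\|\mu\|_1:\ \ip f\mu=\ip f\nu\text{ for all }f\in V\bigr\}.
$$

\begin{lemma}[Transfer]
\label{lem:transfer}
If a round reads $V$ and the weighted databases $p,p'$ satisfy $\|p-p'\|_V\le2/(\eps n)$, then its output laws on $p$ and $p'$ are $(4,220\delta/\eps)$-close.
\end{lemma}

\begin{proof}
Let $\mu=\mu^+-\mu^-$ attain the seminorm. Since $V$ contains the constants, the two parts have the same mass $t\le1/(\eps n)$. The databases $(p+\mu^-)/(1+t)$ and $(p'+\mu^+)/(1+t)$ have the same statistics. They are within $\ell_1$-distance $2t$ of $p$ and $p'$, respectively. Apply group privacy to the resulting chain of $2\lceil1/\eps\rceil\le4/\eps$ steps.
\end{proof}

\begin{lemma}[Gaussian coordinates]
\label{lem:gauss}
Let $Z$ be a standard Gaussian vector, and let $Z'$ be obtained by setting the coordinates in a set $I$ to zero. Let $Y$ and $Y'$ be the outputs of a randomized map on $Z$ and $Z'$. Suppose that, with probability at least $1-\pi$ over $Z$, their conditional laws are $(\eps',\delta')$-close. Then
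$$
\E\bigl\|\E[Z_I\mid Y]\bigr\|^2\le e^{\eps'}+|I|\bigl(\delta'+\sqrt{3\pi}\bigr).
$$
\end{lemma}

\begin{proof}
Let $\omega(Y)$ be a unit vector in the direction of $\E[Z_I\mid Y]$, chosen arbitrarily where that direction is undefined. By Jensen's inequality, the left side is at most $\E\ip{Z_I}{\omega(Y)}^2$. Given $Z$, the integrand lies in $[0,\|Z_I\|^2]$. Closeness, with Cauchy--Schwarz on the exceptional event, bounds its expectation by
$$
e^{\eps'}\E\ip{Z_I}{\omega(Y')}^2+\delta'\E\|Z_I\|^2+\sqrt{\pi\,\E\|Z_I\|^4}.
$$
The first expectation equals one because $Y'$ is independent of $Z_I$. Finally, $\E\|Z_I\|^4\le3|I|^2$.
\end{proof}

\subsection{The Affine Workload}

Let $\calA=\Ftwo^{b\times(a+1)}$ and $F=2^a$. View $A\in\calA$ as the affine map $A(u)=A\binom1u$ from $\Ftwo^a$ to $\Ftwo^b$. The queries are
$$
q_{u,y}(A)=\one\{A(u)=y\},\qquad u\in\Ftwo^a,\ y\in\Ftwo^b.
$$
For a hidden map $W\in\calA$ and for $u,\xi\in\Ftwo^a$, define
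$$
\phi_u^W=2^bq_{u,W(u)}-1,\qquad\psi_\xi^W=\sum_u(-1)^{\xi\cdot u}\phi_u^W.
$$
Each $1+\phi^W_u$ is a probability density. The values of a random affine map are pairwise independent, so
\begin{equation}
\ip{q_{u,y}}{\phi^W_{u'}}=\one\{u=u'\}\bigl(\one\{y=W(u)\}-2^{-b}\bigr).
\label{eq:answers}
\end{equation}
Thus $\psi_\xi^W$ moves $F$ different answers by almost one each. The next lemma shows that, as seen through any small subspace, a signed measure of much smaller mass does the same.

\begin{lemma}[Imitation by a small mass]
\label{lem:compress}
Let $V\subseteq\mathbb R^\calA$ have dimension at most $S$, and let $j\ge2$ be an integer. For every $\xi$ and a uniformly random $W$,
$$
\Pr\bigl[\|\psi_\xi^W\|_V>2^{j+3}\bigr]\le S\,2^{-j^2}.
$$
\end{lemma}

\begin{proof}
Write $\widehat f(\Gamma)=\E_Af(A)(-1)^{\operatorname{tr}\Gamma^\top A}$. We have $\phi_u^0(A)=\sum_{c\ne0}(-1)^{c\cdot A(u)}$. Hence $\widehat{\psi^0_\xi}$ equals $(-1)^{\xi\cdot u}$ at $\Gamma=c\binom1u^\top$ with $c\neq0$, and it vanishes elsewhere.

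For $z\in\Ftwo^{a+1}$, let $\mu_{z,i}$ be the density of $c_0z^\top+c_1z_1^\top+\dots+c_iz_i^\top$, where all vectors other than $z$ are independent and uniform. Averaging over these vectors gives
$$
\widehat{\mu_{z,i}}(\Gamma)=\one\{\Gamma z=0\}\,2^{-i\operatorname{rk}\Gamma}.
$$
Consider the polynomial
$$
P(x)=\sum_i\beta_ix^i=\prod_{t=2}^j\frac{x-2^{-t}}{1/2-2^{-t}}.
$$
Using $\prod_{t\ge2}(1+2^{-t})<1.65$ and $\prod_{t\ge1}(1-2^{-t})>0.28$, we obtain
$$
\sum_i|\beta_i|\le3\cdot2^j,\qquad|P(x)|\le4\cdot2^{-j(j-1)/2}\quad\text{for }0\le x\le2^{-j}.
$$
Set $\mu=\sum_i\beta_i(\mu_{(0,\xi),i}-\mu_{(1,\xi),i})$. Then $\|\mu\|_1\le6\cdot2^j$ and
$$
\widehat\mu(\Gamma)=P(2^{-\operatorname{rk}\Gamma})\Bigl(\one\bigl\{\Gamma\tbinom0\xi=0\bigr\}-\one\bigl\{\Gamma\tbinom1\xi=0\bigr\}\Bigr).
$$
This vanishes at rank $0$ and at ranks $2,\ldots,j$. At a rank-one matrix $c\binom{u_0}u^\top$, it equals $(-1)^{\xi\cdot u}$ if $u_0=1$ and zero if $u_0=0$. Every Fourier coefficient of $\rho=\psi_\xi^0-\mu$ therefore has magnitude at most $4\cdot2^{-j(j-1)/2}$.

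Let $\mu^W,\rho^W$ be the translates by $W$, and let $\Pi$ be the orthogonal projection onto $V$. The function $\mu^W+\Pi\rho^W$ has the same statistics as $\psi_\xi^W$, so
$$
\|\psi_\xi^W\|_V\le6\cdot2^j+\|\Pi\rho^W\|_2.
$$
Summing Parseval's identity over an orthonormal basis of $V$ gives
$$
\E_W\|\Pi\rho^W\|_2^2=\sum_f\sum_\Gamma\widehat f(\Gamma)^2\widehat\rho(\Gamma)^2\le16S\,2^{-j(j-1)}.
$$
By Markov's inequality, $\|\Pi\rho^W\|_2>2^{j+1}$ with probability at most $4S2^{-j^2-j}\le S2^{-j^2}$.
\end{proof}

\subsection{One Round of Measurement}

\begin{theorem}[Fixed statistics]
\label{thm:one}
Let $\eps n\ge2$, $\delta\le10^{-5}\eps$, $(\eps n)^{-2/3}\le v\le1$ and $S\ge1$. There is an affine workload on which no $(1,S)$-mechanism is $(\alpha,v)$-accurate, where
$$
\alpha=\frac{v^{1/4}}{\sqrt{\eps n}}\;2^{-O(\sqrt{\log(S\eps n)})}.
$$
It has $k\le(\eps n)^{4/3}2^{O(\sqrt{\log(S\eps n)})}$ queries and $\log|\calX|=O(\log^2k)$.
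\end{theorem}

When $\log S=o(\log^2(\eps n))$, the bound is $v^{1/4}(\eps n)^{-1/2-o(1)}$.

\begin{proof}
Let $j=\lceil\sqrt{\log_2(S\eps n)}\rceil+6$ and $\Lambda=2^{j+3}$. Choose $b$ with $v/4<2^{-b}\le v/2$. Let $F=2^a$ be the least power of two that is at least $2^{12}\Lambda\eps n2^{-b/2}$. Since $2^{3b/2}\le8\eps n$, we have $F\ge2^{14+b}$. Put
$$
\calX=\calA,\qquad T=4\sqrt{\log|\calX|},\qquad w=\frac1{2T\sqrt{F2^b}},\qquad\alpha=\frac w{64}.
$$
As $k=F2^b\le2^{14}\Lambda\eps n/\sqrt v$ and $T=O(\log k)$, these parameters have the stated sizes.

\emph{The database.} Draw $W$ uniformly and $G\sim\mathcal N(0,I_F)$, and write $\phi_u=\phi_u^W$. Let
$$
\chi=\frac1F\sum_u(1+\phi_u),\qquad p_0=\frac{1+\chi}2,\qquad p=p_0+w\sum_uG_u\phi_u.
$$
The normalized Hadamard transform $Z$ of $G$ is standard Gaussian, and $p=p_0+wF^{-1/2}\sum_\xi Z_\xi\psi_\xi^W$.

From $\phi_u^2\le2^b(1+\phi_u)+1$ we get $\sum_u\phi_u^2\le4F2^bp_0^2$ pointwise. The standard deviation of $p(A)$ is thus at most $p_0(A)/T$. Hence $p\ge0$ except with probability $|\calX|^{-7}$, and the same holds after any fixed set of coordinates of $Z$ is zeroed. Each of the events $\|G\|_\infty>T$ and $\|Z\|_\infty>T$ also has probability at most $|\calX|^{-7}$. If $\|G\|_\infty\le T$, then \eqref{eq:answers} bounds every answer by $2^{-b}+1/(2F)+wT\le v$.

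Let $Y$ be the transcript of a $(1,S)$-mechanism on $p$, and define
$$
Q=\E\|\E[G\mid Y,W]\|^2=\E\|\E[Z\mid Y,W]\|^2.
$$

\emph{Privacy gives $Q<F/100$.} Fix the public coins, and hence $V$. By Lemma~\ref{lem:compress}, $\|\psi^W_\xi\|_V\le\Lambda$ for all $\xi$, except with probability
$$
FS2^{-j^2}\le2^{j+16-j^2}S\eps n\le2^{-14}.
$$
The exceptional maps $W$ contribute at most $2^{-14}F$ to $Q$. Fix any other $W$, and split the coordinates of $Z$ into groups of size $2^{14}$. If $\|Z\|_\infty\le T$, zeroing one group changes $p$ by at most $2^{14}TwF^{-1/2}\Lambda\le2/(\eps n)$ in the seminorm. Apply Lemmas~\ref{lem:transfer} and~\ref{lem:gauss} to each group, with $\pi=3|\calX|^{-7}$. Summing gives
$$
Q\le F\bigl(2^{-14}+2^{-14}e^4+220\delta/\eps+3|\calX|^{-7/2}\bigr)<F/100.
$$

\emph{Accuracy gives $Q\ge F/100$.} The answer to $q_{u,W(u)}$ is $2^{-b}+(1-2^{-b})(\frac1{2F}+wG_u)$. An $(\alpha,v)$-accurate mechanism therefore yields an estimate $\widehat G(Y,W)$ with $\|\widehat G-G\|\le\sqrt F/32$ with probability at least $0.6$. Let $\omega$ be a unit vector in the direction of $\widehat G$. On that event $\ip G\omega\ge\|G\|-\sqrt F/16$, and always $\ip G\omega\ge-\|G\|$. Since $\E\bigl|\|G\|-\sqrt F\bigr|\le\sqrt2$,
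$$
\sqrt Q\ge\E\ip G\omega\ge0.2\sqrt F-\sqrt2-\sqrt F/16\ge\sqrt F/10.
$$
The two bounds are incompatible.
\end{proof}

\subsection{Several Rounds of Measurement}

A mechanism with a second round can try to learn $W$ first and choose its statistics afterwards. We prevent this by nesting the construction, so that each round exposes only one more level along a typical path.

\begin{theorem}[Bounded adaptivity]
\label{thm:rounds}
There is an absolute constant $C$ with the following property. Suppose that $R\ge1$, $\eps n\ge2$, $\delta\le1/n$ and
$$
C\cdot50^R\sqrt{\log(S\eps n)}\le\log(\eps n).
$$
Then there are a counting workload with $k\le(\eps n)^2$ and $\log|\calX|=O(\log^2(\eps n))$, and a value $v\in[1/(\eps n),1]$, such that no $(R,S)$-mechanism is $(\alpha,v)$-accurate for
$$
\alpha=(\eps n)^{50^{-R}/3}\sqrt{\frac v{\eps n}}.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: parameters and workload.} Let $U=2^y$ with $y=\lfloor\log_2(\eps n)/(50^R+1)\rfloor$. Put $P_0=1$, and for $1\le i\le R$ put $P_i=U^{50^i}$ and $F_i=P_i/P_{i-1}$. The hypothesis gives $y\ge\frac C3\sqrt{\log(S\eps n)}$ and $\sqrt{\log(\eps n)}\ge C\cdot50^R$. For large $C$ it follows that
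\begin{equation}
\begin{gathered}
UP_R\le\eps n\le U^2P_R,\qquad U\ge\max\{e^{50R},(\eps n)^{0.9\cdot50^{-R}}\},\\
e^{-U^2/2}\le(\eps n)^{-5},\qquad R(\eps n)^2S\,2^{-(y-3)^2}\le1/U.
\end{gathered}
\label{eq:params}
\end{equation}

Let $\calX_0=\{0,1\}$, with the two point indicators as queries. Let $\calX_i=\calA_i\times\calX_{i-1}$, where $\calA_i$ is the affine universe with $2^a=2^b=F_i$. Its queries are the products $q_{u,z}\otimes q'$ with $q'$ a query on $\calX_{i-1}$, so there are $k_i=2P_i^2$ of them. Their span has an orthonormal basis of characters. This basis consists of the constant and a set $\mathcal G_i$ of at most $k_i$ functions with values $\pm1$ and mean zero. We use the workload on $\calX_R$, which has the stated size.

\emph{Step 2: the database.} Take a tree of height $R$ whose nodes of height $i$ have $F_i$ children. Each leaf carries the density of the point mass at a uniform bit. A node of height $i$, whose children carry densities $p_u$, carries
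\begin{equation}
\frac1{F_i}\sum_u(1+\phi_u^W)\otimes\Bigl(1+\frac{\theta_u}2(p_u-1)+\tau_i\sum_{g\in\mathcal G_{i-1}}G_{u,g}\,g\Bigr),\qquad\tau_i=\frac1{U^2k_{i-1}}.
\label{eq:node}
\end{equation}
Each node has its own uniform map $W$, its own edge weights $\theta_u$ uniform in $[0,1]$, and its own standard Gaussian noise $G$. All these variables are independent. The database is the density at the root. By induction, the density at each node has mean one and lies in the span of the queries on $\calX_i$.

Call a Gaussian variable \emph{tame} if its magnitude is at most $U$. There are at most $(\eps n)^2$ of them, so all are tame except with probability $2(\eps n)^{-3}$. In that case each noise sum in \eqref{eq:node}, including its factor $\tau_i$, has magnitude at most $1/U$, and all densities are nonnegative. Moreover, all answers at height $i$ are at most $3^i/P_i$. Indeed, by induction each bracket has answers at most $\frac32\cdot3^{i-1}/P_{i-1}$, while \eqref{eq:answers} gives $\sum_{u'}\ip{q_{u,z}}{1+\phi^W_{u'}}\le2$. Set $v=3^R/P_R$.

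\emph{Step 3: the induction.} Fix an $(R,S)$-mechanism. Let $Y_t$ be its transcript after $t$ rounds, so that $Y_0$ consists of the coins. Choose an independent uniform path from the root to a leaf.

For $1\le t\le R$, condition on the path and on all variables of the tree except the noise at the path node of depth $t-1$. Compare the law of $Y_t$ with its law when the weight of the path edge into depth $t$ is replaced by zero. Let $\Delta_t$ be the expected total variation distance between these laws, and set $\Delta_0=0$. We claim that
\begin{equation}
\Delta_{t+1}\le\Delta_t+3/U\qquad(0\le t<R).
\label{eq:step}
\end{equation}

Consider the path node of depth $t$, with height $i=R-t$, map $W$ and noise $G$. Write $F=F_i$, $\tau=\tau_i$, $k'=k_{i-1}$ and $J=U^{50^{i-1}}$. Then
$$
\max\{U,P_{i-1}\}\le J,\qquad k'\le2J^2,\qquad F\ge J^{49},\qquad\eps n\ge J^{50}.
$$
A change $\nu$ in the density of this node changes the database by $\kappa\,\Phi\otimes\nu$, where $0\le\kappa\le P_i/P_R$. Here $\Phi$ is the probability density formed as the product of the factors $1+\phi$ on the path above the node.

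Call a subspace $V$ \emph{bad} if $\|\Phi\otimes\psi_\xi^W\otimes g\|_V>U$ for some $\xi$ and some $g\in\mathcal G_{i-1}$. Integrating the functions of $V$ against $\Phi$ and $g$ gives a subspace $V'$ of functions on $\calA_i$, of dimension at most $S$. Since $\|\Phi\otimes\mu\otimes g\|_1=\|\mu\|_1$, we have $\|\Phi\otimes\psi_\xi^W\otimes g\|_V\le\|\psi_\xi^W\|_{V'}$.

The subspaces of the first $t+1$ rounds are determined by $Y_t$. If $t=0$, or if the edge into the node has weight zero, then $(Y_t,\Phi)$ is independent of $W$. Lemma~\ref{lem:compress} with $j=y-3$ and \eqref{eq:params} then bound the probability of meeting a bad subspace by $1/U$. In the real experiment, this probability is therefore at most $\Delta_t+1/U$.

Let $Y^*$ be $Y_{t+1}$ stopped just before the first bad subspace is used. Stopping reduces a total variation distance by at most the probability of stopping in the real experiment. Noise that is not tame at other nodes has probability less than $1/U$. To prove \eqref{eq:step}, it remains to bound the expected distance for $Y^*$ by $1/U$ when all noise at other nodes is tame.

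\emph{Step 4: a typical child stays hidden.} Fix the path down to the node and all variables of the tree other than $G$. Let $Z_{\xi,g}$ be the normalized Hadamard transform of $G_{u,g}$ in the index $u$. For $\xi\ne0$, its coefficient in \eqref{eq:node} is $\tau F^{-3/2}\psi^W_\xi\otimes g$. Split these coordinates into at most $Fk'J^{-17}+1$ groups of size at most $J^{17}$.

Fix a group. Except with probability $\pi=6(\eps n)^{-3}$, all entries of $Z$ and $G$ are tame, and those of $G$ remain tame after the group is zeroed. Both databases are then nonnegative. For every $V$ that is not bad, their difference has seminorm at most
$$
\frac{P_i}{P_R}\,\tau F^{-3/2}J^{17}U^2\le\frac{J^{18}}{P_R\sqrt F}\le\frac1{\eps n}.
$$
By Lemma~\ref{lem:transfer} and composition, the two laws of $Y^*$ are $(4R,220R\delta/\eps)$-close. Apply Lemma~\ref{lem:gauss} to each group, and bound the contribution of each coordinate with $\xi=0$ by one. This gives
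\begin{equation}
\frac1F\sum_u\E\|\E[G_u\mid Y^*]\|^2\le k'\Bigl(\frac{3e^{4R}}{J^{17}}+\frac{220R\delta}\eps+\sqrt{3\pi}\Bigr)\le5k'J^{-16}.
\label{eq:fisher}
\end{equation}
The bound holds for all values of the edge weights.

Let $\sigma_u$ be the coefficient vector of $(p_u-1)/2$ in the basis $\mathcal G_{i-1}$. Since $p_u$ is a probability density, $\|\sigma_u\|\le\sqrt{k'}/2$. The database depends on $\theta_u$ and $G_u$ only through $\theta_u\sigma_u+\tau G_u$. Differentiating the Gaussian density gives, for every event $E$,
$$
\Bigl|\frac{\partial}{\partial\theta_u}\Pr[Y^*\in E]\Bigr|=\frac1\tau\bigl|\E[\one\{Y^*\in E\}\ip{G_u}{\sigma_u}]\bigr|\le\frac{\sqrt{k'}}{2\tau}\,\E\|\E[G_u\mid Y^*]\|.
$$
The distance caused by replacing $\theta_u$ with zero is at most the integral of the right side over $\theta_u\in[0,1]$. That integral is an expectation over the uniform weight $\theta_u$. The next child $u$ on the path is also uniform, and the stopping rule does not depend on it. By Cauchy--Schwarz and \eqref{eq:fisher}, the expected distance is at most
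$$
\frac{\sqrt{k'}}{2\tau}\sqrt{5k'}\,J^{-8}\le2\sqrt5\,J^{-2}\le1/U.
$$
This proves \eqref{eq:step}, and so $\Delta_R\le3R/U<1/20$.

\emph{Step 5: accuracy exposes the leaf.} Let $q^*$ be the product of the queries $q_{u,W(u)}$ along the path and the indicator of $1\in\calX_0$. Flipping the bit at the leaf changes its answer by $\prod\theta/(2^RP_R)$, where the product runs over the path. Since $\E\log(1/\prod\theta)=R$, this change is at least $e^{-3R}/P_R$ with probability at least $1/2$. Tame noise at the parent of the leaf moves the answer by at most $2/(UP_R)<e^{-3R}/(4P_R)$.

Suppose the mechanism is $(\alpha',v)$-accurate for $\alpha'=e^{-3R}/(4P_R)$. Condition as in the definition of $\Delta_R$, on an outcome with a large change and with all other noise tame. Under the two values of the bit, the released answer to $q^*$ falls in two disjoint intervals, each with probability at least $5/8$. The two laws of $Y_R$ are thus at distance at least $1/4$. They become the same law when the last edge weight is zero, so their average distance from that law is at least $1/8$. Hence
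$$
\Delta_R\ge\bigl(\tfrac12-2(\eps n)^{-3}\bigr)/8>1/20,
$$
a contradiction. Finally, \eqref{eq:params} gives
$$
\alpha'\big/\sqrt{v/(\eps n)}\ge e^{-5R}\sqrt U\ge U^{0.4}\ge(\eps n)^{50^{-R}/3}.\qedhere
$$
\end{proof}

\section{Privacy--Utility Trade-off}
\label{sec:tradeoff}

PREM is stated for ordinary databases. To confirm that Theorems~\ref{thm:one} and~\ref{thm:rounds} reflect limited measurement and not the use of weights, we check that its rate is attainable in their model. Both the rate and the peeling scheme below are due to~\cite{prem}.

\begin{proposition}[Many rounds]
\label{prop:many}
Let $n\ge2$ and $v\ge1/(\eps n)$. Every counting workload has an $(R,2)$-mechanism with $R=O(kn\log n\log(e|\calX|))$ that is $(\eps,\delta)$-DP as a whole and is $(\alpha,v)$-accurate for $\alpha=\sqrt{v/(\eps n)}\cdot\operatorname{polylog}(n,k,|\calX|,1/\delta)$.
\end{proposition}

\begin{proof}
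Let $\zeta=1/(4\sqrt{v\eps n})$, $H=\log(e|\calX|)$, $I=\lceil\log_2n\rceil$ and $J=\lceil2H/\zeta^2\rceil$. Allow at most $R=\lceil4kInH\rceil$ tests, each forming one round. Put $L=\log(3R)$ and $\tau=12L\lambda\sqrt{IJ}/(\eps n)$.

There are $I$ phases. A phase starts with a set $A$ of live points and a bound $\rho$ on $p(A)$, initially $\calX$ and $1$. It sets $h=\rho/|\calX|$ on $A$. It then passes repeatedly over all queries and both signs $\sigma=\pm1$. For the restriction $f$ of the query to the live points, it runs the test with score $L(d/\tau-2)$, where
$$
d=\sigma\ip f{p-h}-2\zeta\ip fp.
$$
A firing multiplies $h$ by $1+\sigma\zeta f$. A point retires after it has been in the support of $J$ firings. The phase ends after a pass with no firing and keeps $h$ on the live points. The next phase starts with the retired points and the bound $\rho/2$. The answers are computed from the sum of the kept hypotheses.

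Each point takes part in at most $IJ$ firings. Hence $|\Delta_i|\le3L/(2\tau n)$ and $\sum_{i\text{ fires}}\Delta_i^2\le9IJL^2/(2\tau^2n^2)$. Lemma~\ref{lem:tests} gives privacy of the whole mechanism, and each test is $(\eps,0)$-DP.

With probability at least $2/3$, every firing has $d\ge\tau$ and every other test has $d\le3\tau$. The potential $\sum_{x\in A}(p\log(p/h)-p+h)$ is nonnegative and starts at most at $\rho H$. A firing lowers it by
$$
\ip fp\log(1+\sigma\zeta)-\sigma\zeta\ip fh\ge\zeta\tau+\zeta^2\ip fp.
$$
Since $\zeta\tau\ge1/n$, a phase has at most $nH$ firings, and $R$ tests suffice. The retired mass is at most $\rho H/(J\zeta^2)\le\rho/2$, as required. Summing over the final passes bounds each error by $2\zeta v+3I\tau+1/n$.
\end{proof}

\begin{corollary}[Rounds needed for the square-root rate]
Fix $\eps$, let $\delta\le1/n$, and let $S$ be polynomial in $n$. If $(R,S)$-mechanisms achieve error $\sqrt{v/n}\cdot\operatorname{polylog}(n,k,|\calX|)$ for all counting workloads and all $v\ge1/(\eps n)$, then $R=\Omega(\log\log n)$.
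\end{corollary}

\begin{proof}
For large $n$, Theorem~\ref{thm:rounds} applies when $R$ is at most a small multiple of $\log\log n$. Its hypothesis gives $(\eps n)^{50^{-R}/3}\ge\exp(\frac C3\sqrt{\log(\eps n)})$. This exceeds every power of $\log n$, while $\log k$ and $\log|\calX|$ are $O(\log^2n)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{The Bernstein Regime}

Take $v=B\alpha$ for a large constant $B$, and omit logarithmic factors. The calibration in~\cite{blb} uses $1/(\eps\alpha^2)$ records. Theorem~\ref{thm:upper} lowers this to $1/(\eps\alpha^{3/2})$ without knowledge of $B$. Theorem~\ref{thm:answers} shows that no answer-based refinement has a better exponent. The remaining factor $\alpha^{-1/2}$ is recovered by PREM, which changes the statistics it reads as it learns.

\subsection{Scope of the Lower Bounds}

Some restriction on the mechanism is unavoidable, since PREM beats the fourth-root rate. Theorem~\ref{thm:answers} holds for ordinary databases. Theorems~\ref{thm:one} and~\ref{thm:rounds} require privacy and accuracy on weighted databases. Without weights, one real-valued statistic can encode the entire histogram, so a bound on $S$ would impose nothing. These two theorems also require the choice of statistics to be public, and they do not cover secret sketches. All the bounds concern worst-case workloads.

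We have not optimized the base $50$. The number of rounds needed for the square-root rate lies between $\Omega(\log\log n)$ and the polynomial bound of Proposition~\ref{prop:many}, and we do not determine it.

\section{Conclusion}
\label{sec:conclusion}

In the parameter range of Theorem~\ref{thm:answers}, the best error of an answer-based mechanism is proportional to the fourth root of the query variance, and a recalibrated Bernstein update attains it. On weighted databases, fixed auxiliary statistics improve this by only a subpolynomial factor unless their number is $n^{\Omega(\log n)}$. With polynomially many statistics per round, the square-root rate requires a number of rounds that grows with the size of the database.

\end{document}
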